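\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\Rad}{\mathfrak R}
\newcommand{\relu}{\operatorname{ReLU}}

\title{A Contraction Principle for Sampler-Robust Optimization\\ under Bounded Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampler-robust optimization evaluates a decision against the worst perturbation of a generator, using one batch of latent noise for all perturbations. Its known certificate is free of the generator's size but is one-sided, so it allows the adversary to overfit the batch. We prove a two-sided guarantee for diffusion, flow, and recurrent samplers with Lipschitz drifts, bounded drift perturbations, additive Gaussian noise, and Lipschitz losses. The drift may depend on its parameters in any way. Two quantities control the error. One is the sequential Rademacher complexity $\Rad_N$ of a single scalar evaluation of the drift. The other is the \emph{leakage} $D$, a R\'enyi radius of the laws of the sampler's internal state. Up to logarithms and a stability constant, exponential in the drift's Lipschitz constant, the adversary adds at most $\Rad_N\sqrt{1+D}$ to the ordinary Monte Carlo error. The numbers of steps and parameters do not otherwise enter, and the state dimension enters through a logarithm. A lower bound shows that this product is optimal in the worst case, up to logarithms. With nondegenerate noise, the result gives nearly root-$N$, width-independent guarantees for Euclidean balls of output layers or fixed-depth ReLU adapters on bounded features.
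\end{abstract}

\section{Introduction}

A decision based on a learned generator inherits the generator's errors. \citet{zhangli} proposed \emph{Sampler-Robust Optimization} (SRO) to hedge against them. An adversary moves the generator's parameters within a ball, and the decision minimizes the worst resulting loss. Their algorithms draw $N$ latent samples once and reuse them for every parameter that the adversary tries. The same practice appears in later work on generative ambiguity sets \citep{zhanglijin}.

The central guarantee of \citet{zhangli} is that the empirical worst-case objective bounds the true objective from above, with an error that does not involve the size of the generator. Size is absent because overfitting by the adversary can only increase an upper bound. The guarantee therefore leaves open whether the certificate is close to the robust objective it estimates, and whether the selected decision is a good one. Both questions require control of an adversary who has already seen the noise.

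The standard tools charge for dimension. Covering the parameter ball costs the number of parameters, as in sample average approximation \citep{shapiro}, and related bounds hold for policy search with fixed seeds \citep{ng}. Bounded norms alone do not remove this cost \citep{feldman,magen}. The obstacle is composition. A Lipschitz function of a \emph{scalar} class is no more complex than the class \citep{lt}. For a class with $d$ outputs, the vector contraction inequality of \citet{maurer} can cost a factor $\sqrt d$, and a diffusion sampler feeds those outputs back into the network at every step. Noise is known to help when it is averaged out, as in PAC-Bayes bounds \citep{langford} and in the composition bounds of \citet{pour}. In SRO, however, each scenario has a single frozen noise realization. For frozen draws in variational inference, \citet{giordano} avoid linear dependence on dimension in normal and global--local models.

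We show that the cost of composition is governed by how much the sampler's internal state reveals about the perturbation that produced it. We call this quantity the leakage. If it is bounded, the entire sampler, followed by any Lipschitz loss, overfits about as little as one scalar output of its drift network. Injected noise bounds the leakage through Girsanov's theorem, and a deterministic flow can have small leakage as well.

\paragraph{Contributions.}
All results concern samplers with Lipschitz drifts, bounded drift perturbations, and additive Gaussian noise, together with Lipschitz losses.
\begin{itemize}
\item We prove a contraction principle in which the leakage takes the place of the state dimension, up to logarithms. It gives a two-sided certificate and an optimality guarantee for the SRO decision. It needs no convexity and no regularity in the parameters.
\item We show that the product of scalar complexity and the square root of leakage is necessary in the worst case, up to logarithms. Without a leakage bound, the factor $\sqrt d$ returns.
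\item For noisy samplers, we derive width-independent simulation budgets for Euclidean balls of output layers and of fixed-depth ReLU adapters on bounded features.
\end{itemize}

\section{Sampler-Robust Optimization on a Fixed Batch}
\label{sec:form}

We fix the context and suppress it from the notation. Let $f(\omega,y)$ be the loss of a decision $\omega\in\W$ under an outcome $y$. Let $\Theta_\rho$ be a ball around the fitted parameter $\hat\theta$. For a generator $G_\theta$ and independent copies $Z^1,\dots,Z^N$ of its latent variable $Z$, put
\[
J_\theta(\omega)=\E f(\omega,G_\theta(Z)),
\qquad
\hat J_N(\omega;\theta)=\frac1N\sum_{i=1}^N f(\omega,G_\theta(Z^i)).
\]
The robust objectives are
\[
U(\omega)=\sup_{\theta\in\Theta_\rho}J_\theta(\omega),
\qquad
\hat U_N(\omega)=\sup_{\theta\in\Theta_\rho}\hat J_N(\omega;\theta),
\]
and the SRO decision $\hat\omega$ minimizes $\hat U_N$. Throughout, $C$ and $c$ are positive universal constants that may change from line to line.

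\subsection{Sequential samplers}
\label{sec:samplers}

The latent variable is a Gaussian path in $\R^d$,
\[
Z_t=x_0+Az+\int_0^t\sigma_r\,dW_r,\qquad 0\le t\le1.
\]
Here $z\sim\mathcal N(0,I_d)$, $W$ is an independent Brownian motion, and $x_0$, $A$, and the schedule $\sigma_t$ are deterministic. We choose units so that $\|A\|_{\rm op}\le1$ and $0\le\sigma_t\le1$. The sampler solves
\begin{equation}
X_t=Z_t+\int_0^t b_\theta(\xi_r)\,dr,
\label{eq:sampler}
\end{equation}
where $b_\theta$ is the drift network and $\xi_t$ is its input. We treat two models together.
\begin{enumerate}
\item \textbf{Continuous time.} The input is $\xi_t=(t,X_t)$ and the outcome is $G_\theta(Z)=X_1$. This covers diffusion samplers and, when $\sigma_t=0$, flows.
\item \textbf{Discrete time with $T$ steps.} The input is the history $\xi_t=(X_{j/T})_{0\le j\le\lfloor Tt\rfloor}$ and the outcome is $G_\theta(Z)=(X_{j/T})_{0\le j\le T}$. This covers Euler schemes and recurrent time-series generators with additive noise.
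\end{enumerate}
A list of vectors is measured by the largest Euclidean norm of its entries. We write $\hat b=b_{\hat\theta}$.

\subsection{Scalar complexity and leakage}

A \emph{test} is a pair $a=(\xi,v)$ consisting of an input and a vector $v\in\R^d$ with $\|v\|\le1$. It reads one number from a drift, namely $a(b)=\langle v,b(\xi)\rangle$. We write $-a=(\xi,-v)$. The \emph{scalar complexity} of the ball is
\begin{equation}
\Rad_n=\sup_{a_1,\dots,a_n}\ \E\sup_{\theta\in\Theta_\rho}\frac1n\sum_{i=1}^n\tau_i\,a_i(b_\theta-\hat b),
\label{eq:rad}
\end{equation}
where the $\tau_i$ are independent uniform signs and $a_i$ may depend on $\tau_1,\dots,\tau_{i-1}$. This is the sequential Rademacher complexity of \citet{rst}. It involves neither the dynamics nor the loss.

The \emph{state} of the sampler is $S_t=(t,\xi_t,X_t)$. Let $Q_\theta$ be its law under $b_\theta$ at an independent uniform time $t\in[0,1]$. The ball has \emph{leakage at most $D$} if some probability measure $Q$ satisfies
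\begin{equation}
Q_\theta\ll Q
\quad\text{and}\quad
\int\Bigl(\frac{dQ_\theta}{dQ}\Bigr)^2dQ\le e^D
\qquad\text{for all }\theta\in\Theta_\rho.
\label{eq:leak}
\end{equation}
These densities occur only in the analysis. The optimizer still uses nothing but the sampler.

\paragraph{Two-sided guarantee.}
Appendix~\ref{app:upper} gives the formal statement and proof of the main result.

\begin{theorem}[Informal]
\label{thm:informal}
Consider a sampler of the form \eqref{eq:sampler}. Suppose that the drifts are $K$-Lipschitz and within bounded distance of $\hat b$, and that the leakage is at most $D$. Suppose that the loss is $L_y$-Lipschitz in the outcome and Lipschitz in the decision. Put $L=L_ye^K$. With high probability,
\begin{equation}
\sup_{\omega\in\W}|\hat U_N(\omega)-U(\omega)|
\le\varepsilon_N(\W)+CL\,\Rad_N\bigl(\sqrt{1+D}\,\log(2N)+\log(2d)\bigr),
\label{eq:informal}
\end{equation}
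where $\varepsilon_N(\W)$ is the usual covering-number error for a single sampler. On the same event, $U(\hat\omega)-\inf_\W U$ is at most twice the right-hand side.
\end{theorem}

\paragraph{Why leakage replaces dimension.}
Compare $b_\theta$ with a candidate drift $u$ by switching from one to the other at time $t$. The difference in loss is then a time average of tests of $b_\theta-u$. The direction of each test is computed from $u$, the current state, and future noise. The parameter $\theta$ influences the choice of test only through the state, and \eqref{eq:leak} limits that influence.

The tests still change with $u$, so there is no fixed metric in which to cover the drifts. We instead run an online learner against random tests generated by its own predictions. For each $\theta$, with a probability that can be bounded from below, the learner visits a drift that imitates $b_\theta$. This bounds the entropy of the losses in a scale of exponential norms. Chaining along that scale takes us from average control to pathwise control in logarithmically many steps.

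\paragraph{Optimality.}
Appendix~\ref{app:lower} proves the following converse.

\begin{theorem}[Informal]
Let $m,n\ge2$ be powers of two with $mn\le N$. There is a one-step sampler with $L\le C$, $\Rad_N\le\sqrt{m/N}$, and $D\le Cn$ for which $\E\hat U_N-U$ is at least $\sqrt{mn/N}$, up to logarithms. The lower bound persists when the injected noise is removed, and the state dimension is $n+\log_2(mn)$.
\end{theorem}

\section{Applying the Guarantee}
\label{sec:apply}

\subsection{Bounding the leakage}

\begin{proposition}
\label{prop:leak}
Suppose that the drifts satisfy assumption {\rm(A4)} of Appendix~\ref{app:upper}, so that they are Lipschitz and $\|b_\theta-\hat b\|\le\beta$ everywhere.
\begin{enumerate}
\item If $\sigma_t\ge\sigma>0$, the leakage is at most $\beta^2/\sigma^2$ in both models.
\item In continuous time, let $P_\theta$ be the law of the outcome. Suppose that, for all $\theta$ and $t$, $X_t$ has the law of $(1-t)z+tY$ with $Y\sim P_\theta$ independent of $z$. Then the leakage is at most $\sup_\theta\log(1+\chi^2(P_\theta\|P_{\hat\theta}))$.
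\end{enumerate}
\end{proposition}

\begin{proof}
Take $Q=Q_{\hat\theta}$. In the first case, Girsanov's theorem expresses the likelihood ratio of the paths as the stochastic exponential of a martingale with quadratic variation at most $\beta^2/\sigma^2$. Its second moment is at most $e^{\beta^2/\sigma^2}$. The state is obtained from the path by a Markov kernel that does not depend on $\theta$. In the second case, $Q_\theta$ is obtained from $P_\theta$ by such a kernel. Both claims follow from the data-processing inequality.
\end{proof}

The second condition holds for exact flow-matching velocity fields \citep{lipman}. It requires no noise after initialization.

\subsection{Euclidean parameter balls}

Let $\phi$ be any fixed feature map with $\|\phi(\xi)\|\le1$, for example a normalized hidden layer of the trained network. Consider
\begin{equation}
b_\theta=\hat b+V_r\relu\bigl(V_{r-1}\cdots\relu(V_1\phi)\bigr),
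\qquad
\sum_{j=1}^r\|V_j\|_F^2\le\rho^2,
\label{eq:adapter}
\end{equation}
with $\theta=(V_1,\dots,V_r)$ and $\hat\theta=0$. For $r=1$ the perturbation is $V_1\phi$, which gives a Euclidean ball around a trained output layer. For $r\ge2$ it is a nonlinear adapter. All widths are arbitrary.

\begin{corollary}
\label{cor:adapter}
Suppose that the family \eqref{eq:adapter} satisfies {\rm(A1)--(A4)} of Appendix~\ref{app:upper} and that $\sigma_t\ge\sigma>0$. Put $\beta=\rho^r$. Then
\[
\Rad_N\le\frac{\beta\,(C\log(2N))^{3(r-1)/2}}{\sqrt N},
\qquad D\le\frac{\beta^2}{\sigma^2}.
\]
For fixed $r$, the last term of \eqref{eq:informal} is therefore at most $L(\beta+\beta^2/\sigma)/\sqrt N$ times a polylogarithm of $dN$.
\end{corollary}

\begin{proof}
The perturbation has norm at most $\beta$, so Proposition~\ref{prop:leak} bounds $D$. Let $r_j$ be the largest scalar complexity, at sample size $N$, of depth-$j$ networks on $\phi$ whose matrices have Frobenius norm at most one. By homogeneity, $\Rad_N\le\beta r_r$. Orthogonality of martingale differences gives $r_1\le N^{-1/2}$.

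Consider the last two matrices of a network of depth $j+1$. Let $c_i$ be the columns of the outer matrix and $w_i$ the rows of the inner one. Then $\sum_i\|c_i\|\|w_i\|\le1$. The network is thus a convex combination of maps $e\relu(g)$, where $\|e\|\le1$ and $g$ is a scalar network of depth $j$. A test of such a map equals $\langle v,e\rangle\relu(g(\xi))$.

We use Lemma~4 of \citet{rst}. For two $[-1,1]$-valued classes with sequential complexities at least $1/N$, composition with a function that is $2$-Lipschitz in the maximum norm has complexity at most $C\log^{3/2}(2N)$ times the sum of the two complexities. Adjoining the constants $\pm1$ ensures the lower bound and adds at most $N^{-1/2}$ to each. Hence $r_{j+1}\le C\log^{3/2}(2N)(r_j+N^{-1/2})$, and induction completes the proof.
\end{proof}

\paragraph{Three regimes of the perturbation size.}
The following comparisons omit logarithms and the factor $L$.
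\begin{enumerate}
\item \emph{Small perturbations} ($\beta\le\sigma$): the adversary costs $\beta/\sqrt N$, the rate of a scalar linear model.
\item \emph{Moderate perturbations} ($\sigma<\beta<\sigma\sqrt d$): the cost is $\beta^2/(\sigma\sqrt N)$. This is below the value $\beta\sqrt{d/N}$ that vector contraction gives even for one step with constant drifts.
\item \emph{Large perturbations} ($\beta\ge\sigma\sqrt d$): the state can reveal the perturbation, and the bound no longer improves on that value.
\end{enumerate}

\paragraph{Discussion.}
The formal bound is uniform over $(\omega,\theta)$, so it covers every iterate of any minimax algorithm run on the batch. It does not say that an algorithm finds the global worst case. The constant $L_ye^K$ plays the role of $L_yL_z$ in \citet{zhangli} and can be large. Sequential complexity can exceed classical Rademacher complexity, and we do not claim that it is small when all weights of an arbitrary deep network are perturbed. Finally, deterministic discrete-time generators generally have infinite leakage. In particular, the result does not cover the LSTM-GAN used in their experiments.

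\section{Conclusion}

For Lipschitz sequential samplers with bounded drift perturbations and Lipschitz losses, the cost of reusing a latent batch is controlled by the scalar complexity of the drift and the leakage of the state. The product $\Rad_N\sqrt{1+D}$ is the correct worst-case order, up to logarithms and the stability constant. When the resulting bound is small, SRO estimates the robust objective accurately and returns a nearly optimal robust decision, however large the generator is. We do not know whether the remaining $\log d$ is necessary in this generality.

\appendix

\section{Formal Two-Sided Guarantee and Proof}
\label{app:upper}

\subsection{Assumptions and setup}

We work in either model of Section~\ref{sec:samplers}. The set $\Theta_\rho$ may be any index set containing $\hat\theta$.
\begin{itemize}
\item[(A1)] \textbf{Decision set.} For each $\varepsilon>0$, the set $\W$ has a finite $\varepsilon$-cover of size $N_\W(\varepsilon)$.
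\item[(A2)] \textbf{Regularity in the decision.} The map $f(\cdot,y)$ is $L_\omega$-Lipschitz for every $y$.
\item[(A3)] \textbf{Regularity in the outcome.} The map $f(\omega,\cdot)$ is $L_y$-Lipschitz for every $\omega$, where $L_y>0$.
\item[(A4)] \textbf{Regularity of the drift.} Each $b_\theta$ is continuous. At each time it is $K$-Lipschitz in the position or history. Moreover, $\sup_{\theta,\xi}\|b_\theta(\xi)-\hat b(\xi)\|<\infty$.
\item[(A5)] \textbf{Bounded leakage.} Condition \eqref{eq:leak} holds.
\end{itemize}
Put $L=L_ye^K$ and
\[
\Gamma_N=L\Bigl[N^{-1/2}+\Rad_N\bigl(\sqrt{1+D}\,\log(2N)+\log(2d)\bigr)\Bigr].
\]

\subsection{Formal theorem}

\begin{theorem}[Contraction under bounded leakage]
\label{thm:main}
Under {\rm(A3)--(A5)}, every $\omega\in\W$ satisfies
\begin{equation}
\E\sup_{\theta\in\Theta_\rho}|\hat J_N(\omega;\theta)-J_\theta(\omega)|\le C\,\Gamma_N.
\label{eq:mean}
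\end{equation}
Suppose that {\rm(A1)} and {\rm(A2)} also hold, and let $\varepsilon>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\begin{equation}
\sup_{\omega,\theta}|\hat J_N(\omega;\theta)-J_\theta(\omega)|
\le\Delta:=C\,\Gamma_N+2L\sqrt{\frac{\log(N_\W(\varepsilon)/\delta)}{N}}+2L_\omega\varepsilon.
\label{eq:hp}
\end{equation}
On this event, $\sup_\omega|\hat U_N(\omega)-U(\omega)|\le\Delta$, and every minimizer $\hat\omega$ of $\hat U_N$ satisfies $U(\hat\omega)\le\inf_\W U+2\Delta$.
\end{theorem}

To relate this to the true objective $J^\star$, recall the slack $\mu(\omega)=U(\omega)-J^\star(\omega)$ of \citet{zhangli} and its infimum $\bar\mu$. Their coverage assumption gives $\bar\mu\ge0$. On the event \eqref{eq:hp},
\[
J^\star(\hat\omega)\le U(\hat\omega)-\bar\mu
\le\inf_{\omega\in\W}\bigl\{J^\star(\omega)+\mu(\omega)-\bar\mu\bigr\}+2\Delta .
\]

\subsection{Proof of Theorem~\ref{thm:main}}

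Fix $\omega$ and put $h=f(\omega,\cdot)$. For a continuous, $K$-Lipschitz drift $b$ and a continuous driving path $\zeta$, let $H_b(\zeta)$ be the loss of the outcome produced by \eqref{eq:sampler}. Write $H_\theta=H_{b_\theta}$. Gr\"onwall's inequality gives
\begin{equation}
|H_b(\zeta)-H_{b'}(\zeta')|\le L\Bigl(\|\zeta-\zeta'\|_\infty+\sup_\xi\|b(\xi)-b'(\xi)\|\Bigr).
\label{eq:gronwall}
\end{equation}
Let $P$ and $P_N$ denote the population and empirical averages over latent paths. In this proof, $\beta$ denotes the supremum in (A4).

The functions $H_\theta-H_{\hat\theta}$ are uniformly bounded and uniformly Lipschitz on a separable space. They therefore have a countable subfamily that is sequentially dense for pointwise convergence. By dominated and monotone convergence, it suffices to prove \eqref{eq:mean} for a finite set $\Theta_0\subseteq\Theta_\rho$ containing $\hat\theta$. Let $\mathcal U$ be the convex hull of $\{b_\theta:\theta\in\Theta_0\}$. Its members are continuous and $K$-Lipschitz. No leakage bound is needed for them.

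By \eqref{eq:gronwall}, each $H_\theta$ is $\sqrt2L$-Lipschitz in the Cameron--Martin norm of $(z,W)$. The Gaussian Poincar\'e inequality yields
\begin{equation}
\E|(P_N-P)H_{\hat\theta}|\le L\sqrt{2/N}.
\label{eq:base}
\end{equation}
This proves \eqref{eq:mean} if $\beta=0$, so assume $\beta>0$. We begin with a standard repetition argument.

\begin{lemma}
\label{lem:growth}
We have $\beta\le2\Rad_1$ and $\Rad_n>0$ for all $n$. For $n\le N$, we have $\sqrt n\,\Rad_n\le2\sqrt N\,\Rad_N$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:rad}, because $\hat\theta\in\Theta_\rho$. Appending zero tests shows that $n\Rad_n$ is nondecreasing, which gives positivity.

Take any strategy for choosing $n$ tests, and repeat each test $k=\lfloor N/n\rfloor$ times. After each block, give the strategy the sign of the sum of that block's signs. If the sum is zero, give it the first sign of the block. The resulting signs are independent, uniform, and independent of the absolute block sums. Each absolute sum has mean at least $\sqrt{k/2}$ by Khintchine's inequality. Jensen's inequality gives $N\Rad_N\ge\sqrt{k/2}\,n\Rad_n$, and $k\ge N/(2n)$ finishes the proof.
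\end{proof}

\paragraph{From losses to tests.}
The next lemma is the only place where leakage is used.

\begin{lemma}
\label{lem:tests}
For every $u\in\mathcal U$ and $\eta>0$, there is a finitely supported law $M_u$ on tests, invariant under $a\mapsto-a$, such that for all $\theta\in\Theta_0$ and $\gamma>0$,
\begin{equation}
\E\exp\Bigl(\frac\gamma L|H_\theta(Z)-H_u(Z)|\Bigr)
\le e^{\gamma\eta}\Bigl(2e^D\,\E_{a\sim M_u}e^{2\gamma a(b_\theta-u)}\Bigr)^{1/2}.
\label{eq:tests}
\end{equation}
\end{lemma}

\begin{proof}
Assume first that $u$ and $h$ have continuous spatial derivatives. Let $g(t)$ be the loss obtained by following $b_\theta$ on $[0,t]$ and $u$ on $[t,1]$, with driving path $Z$. Then $g(0)=H_u(Z)$ and $g(1)=H_\theta(Z)$. Write $Z^{>t}=(Z_r-Z_t)_{r\ge t}$, and let $S_t=(t,\xi_t,X_t)$ be the state under $b_\theta$. We claim that
\begin{equation}
H_\theta(Z)-H_u(Z)=L\int_0^1\bigl\langle v_u(S_t,Z^{>t}),\,(b_\theta-u)(\xi_t)\bigr\rangle\,dt,
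\label{eq:switch}
\end{equation}
where the measurable map $v_u$ has norm at most one and does not depend on $\theta$.

In continuous time, start the $u$-dynamics at time $t$ from a position $x$ and drive them by $Z^{>t}$. Let $Lv_u$ be the gradient of the terminal loss with respect to $x$, evaluated at $X_t$. Its norm is at most $L$ by Gr\"onwall's inequality. After subtracting $Z_t$, both dynamics are ordinary differential equations with continuous right-hand sides. Identity \eqref{eq:switch} is then the nonlinear variation-of-constants formula of Alekseev and Gr\"obner \citep[Section~I.14]{hairer}.

In discrete time, let $k/T<t<(k+1)/T=t'$. The switched trajectory agrees with $X$ at the first $k+1$ grid points. Its position at time $t'$ is
\[
X_t+(t'-t)u(\xi_t)+Z_{t'}-Z_t .
\]
This is an affine function of $t$ with slope $(b_\theta-u)(\xi_t)$. Let $Lv_u$ be the gradient of the loss with respect to this position, with the earlier history held fixed and all later steps using $u$. It is determined by $(S_t,Z^{>t})$ and has norm at most $L_y(1+K/T)^T\le L$. The chain rule gives \eqref{eq:switch}.

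For general $u$ and $h$, convolve both in their spatial arguments with a smooth kernel of small support. This preserves their Lipschitz constants and changes their values uniformly by arbitrarily little. We leave $b_\theta$, and hence the law of the state, unchanged. By \eqref{eq:gronwall}, identity \eqref{eq:switch} holds up to an error of at most $L\eta/2$, with $v_u$ still independent of $\theta$.

The vectors $(a(b_\theta-u))_{\theta\in\Theta_0}$ form a bounded subset of a finite-dimensional space. We can therefore round the test $(\xi_t,v_u)$ measurably to a test $a_t$ in a finite set, changing each coordinate by at most $\eta/2$. Jensen's inequality bounds the left-hand side of \eqref{eq:tests} by
\[
e^{\gamma\eta}\int_0^1\E\,e^{\gamma|a_t(b_\theta-u)|}\,dt .
\]
For each $t$, the increments $Z^{>t}$ are independent of $S_t$. Thus $a_t$ is obtained from the state by a Markov kernel that does not depend on $\theta$. Let $M'_u$ be the image of $Q$ under this kernel. By Cauchy--Schwarz and \eqref{eq:leak}, the last integral is at most
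\[
e^{D/2}\bigl(\E_{a\sim M'_u}e^{2\gamma|a(b_\theta-u)|}\bigr)^{1/2}.
\]
Let $M_u$ be the symmetrization of $M'_u$, and use $e^{|s|}\le2\cosh s$.
\end{proof}

\paragraph{An online learner.}
The following regret bound is due to \citet{rst}. We include a short proof using the potential of \citet{rss}.

\begin{lemma}
\label{lem:learner}
For each $n$, there is a rule that selects $u_i\in\mathcal U$ from $a_1,\dots,a_{i-1}$ such that every sequence of tests satisfies
\[
\max_{\theta\in\Theta_0}\sum_{i=1}^na_i(b_\theta-u_i)\le2n\Rad_n .
\]
\end{lemma}

\begin{proof}
Identify a test $a$ with the vector $(a(b_\theta-\hat b))_{\theta\in\Theta_0}$. For $w\in\R^{\Theta_0}$, define
\[
\Phi_0(w)=\max_\theta w_\theta,
\qquad
\Phi_j(w)=\sup_a\tfrac12\bigl[\Phi_{j-1}(w+2a)+\Phi_{j-1}(w-2a)\bigr].
\]
Then $\Phi_n(0)\le2n\Rad_n$. Each $\Phi_j$ is finite, convex, and coordinatewise nondecreasing, and it commutes with adding a constant to all coordinates. Its subgradients are therefore probability vectors.

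At round $i$, put $w=a_1+\dots+a_{i-1}$, choose $p_i\in\partial\Phi_{n-i}(w)$, and set $u_i=\sum_\theta p_{i,\theta}b_\theta$. Convexity and the subgradient inequality give
\begin{align*}
\Phi_{n-i}(w+a_i)
&\le\tfrac12\Phi_{n-i}(w+2a_i)+\tfrac12\Phi_{n-i}(w)\\
&\le\tfrac12\Phi_{n-i}(w+2a_i)+\tfrac12\Phi_{n-i}(w-2a_i)+\langle p_i,a_i\rangle
\le\Phi_{n-i+1}(w)+\langle p_i,a_i\rangle .
\end{align*}
Summing over $i$ proves the claim.
\end{proof}

\paragraph{Entropy in exponential norms.}
For $q\ge1$, define the Orlicz norm
\[
\|F\|_{(q)}=\inf\bigl\{s>0:\ \E\,e^{q|F(Z)|/s}\le e^q\bigr\}.
\]
By Jensen's inequality, it is nondecreasing in $q$ and lies between $P|F|$ and $\sup|F|$.

The next lemma is the core of the argument. Online learners were used to build covers of linear classes by \citet{tzhang}, and tests that depend on the predictor appear in \citet{dwork}. The counting step follows the pattern of the measure-shifting proof of the dual Sudakov inequality \citep{lt}.

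\begin{lemma}
\label{lem:entropy}
For every integer $n\ge1$ and every $q\ge1+D$, there is a set $\Theta_{n,q}\subseteq\Theta_0$ such that
\[
\log|\Theta_{n,q}|\le5nq,
\qquad
\max_{\theta\in\Theta_0}\min_{\theta'\in\Theta_{n,q}}\|H_\theta-H_{\theta'}\|_{(q)}\le8L\Rad_n .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:tests} with $\eta=\Rad_n$ and $\gamma=q/\Rad_n$. Put
\[
\Lambda_\theta(u)=\log\E_{a\sim M_u}e^{2\gamma a(b_\theta-u)}.
\]
Symmetry of $M_u$ gives $\Lambda_\theta(u)\ge0$. Say that $u$ \emph{serves} $\theta$ if $\Lambda_\theta(u)\le5q$. In that case, \eqref{eq:tests} gives
\[
\log\E\exp\Bigl(\frac{q|H_\theta-H_u|}{L\Rad_n}\Bigr)\le q+\tfrac12(\log2+D+5q)\le4q .
\]
By Jensen's inequality, $\|H_\theta-H_u\|_{(q)}\le4L\Rad_n$.

Run the learner of Lemma~\ref{lem:learner}, drawing $a_i$ from $M_{u_i}$ at round $i$. This random process has finitely many outcomes and does not depend on any target $\theta$. For each $\theta\in\Theta_0$, successive conditioning gives
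\[
\E\exp\Bigl(2\gamma\sum_{i=1}^na_i(b_\theta-u_i)-\sum_{i=1}^n\Lambda_\theta(u_i)\Bigr)=1 .
\]
The first term in the exponent is always at most $4nq$. Hence
\[
e^{-4nq}\le\E\,e^{-\sum_i\Lambda_\theta(u_i)}\le\Pr(\text{some }u_i\text{ serves }\theta)+e^{-5nq}.
\]
Thus every $\theta$ is served with probability at least $\frac12e^{-4nq}$.

Let $\Theta_{n,q}$ be a maximal subset of $\Theta_0$ whose losses are pairwise more than $8L\Rad_n$ apart in $\|\cdot\|_{(q)}$. Maximality gives the covering property. No drift serves two members of this set, so each run serves at most $n$ of them. Taking expectations yields $|\Theta_{n,q}|\le2ne^{4nq}\le e^{5nq}$.
\end{proof}

\paragraph{Two estimates for chaining.}
The first estimate controls the links of the chain. The second controls what remains at its end.

\begin{lemma}
\label{lem:max}
Let $1\le n\le N$ and $q\ge1$. If $\log|\mathcal F|\le20nq$ and $\|F\|_{(q)}\le s$ for all $F\in\mathcal F$, then
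\[
\E\max_{F\in\mathcal F}|(P_N-P)F|\le Cs\min\bigl\{1,\sqrt{nq/N}\bigr\}.
\]
\end{lemma}

\begin{proof}
Independence gives $\E\exp(qNP_N|F|/s)\le e^{qN}$. Consequently,
\[
\E\max_FP_N|F|\le\frac{s}{qN}\bigl(\log|\mathcal F|+qN\bigr)\le21s .
\]
Together with $P|F|\le s$, this gives the first bound.

Now suppose $nq\le N$. Since $\E e^{|F|/s}\le e$, the standard subexponential estimate gives $\log\E e^{t(F-PF)/s}\le Ct^2$ for $|t|\le c$. The expected maximum is then at most $s(\log(2|\mathcal F|)+CNt^2)/(tN)$ for $0<t\le c$. Take $t=c\sqrt{nq/N}$.
\end{proof}

\begin{lemma}
\label{lem:path}
There are a number $q_*\ge1$ with $\log q_*\le C\log(2dN)$ and a set $\mathcal G$ of paths with $\Pr(Z\notin\mathcal G)\le2/N$ such that the following holds. If $F$ is $2L$-Lipschitz in the supremum norm and $\|F\|_{(q_*)}\le s$, then $|F|\le2s+2L/\sqrt N$ on $\mathcal G$.
\end{lemma}

\begin{proof}
We have $\E\|Z_t-Z_r\|^8\le Cd^4|t-r|^4$. By Kolmogorov's criterion, the $1/4$-H\"older norm of $Z-x_0$, including its supremum norm, has mean at most $C\sqrt d$. With probability at least $1-1/N$, it is at most $R=C\sqrt d\,N$.

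Partition this H\"older ball by recording each path on a time grid of mesh at most $(3R\sqrt N)^{-4}$, using spatial cells of diameter at most $1/(3\sqrt N)$. The parts have diameter at most $N^{-1/2}$. Their number is at most some $M\ge3$ with $\log M\le(2dN)^C$. Put $q_*=\log(MN)$, and let $\mathcal G$ be the union of the parts that have probability at least $e^{-q_*}$. Then $\Pr(Z\notin\mathcal G)\le2/N$.

For $\zeta\in\mathcal G$, integration over the part containing $\zeta$ gives
\[
e^{q_*}\ge\E\,e^{q_*|F(Z)|/s}\ge e^{-q_*}\exp\Bigl(\frac{q_*}{s}\Bigl(|F(\zeta)|-\frac{2L}{\sqrt N}\Bigr)\Bigr).
\]
Taking logarithms proves the claim.
\end{proof}

\paragraph{Chaining.}
We first increase $n$ and then increase $q$. Put $j_1=\lceil\log_2N\rceil$ and $j_2=j_1+\lceil\log_2q_*\rceil$, and set
\[
(n_j,q_j)=
\begin{cases}
\bigl(\min\{2^j,N\},\ 1+D\bigr),&0\le j\le j_1,\\
\bigl(N,\ 2^{j-j_1}(1+D)\bigr),&j_1<j\le j_2.
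\end{cases}
\]
Let $\pi_j\theta\in\Theta_{n_j,q_j}$ approximate $\theta$ as in Lemma~\ref{lem:entropy}, and put $\pi_{-1}\theta=\hat\theta$. Then
\[
H_\theta=H_{\hat\theta}+\sum_{j=0}^{j_2}\bigl(H_{\pi_j\theta}-H_{\pi_{j-1}\theta}\bigr)+\bigl(H_\theta-H_{\pi_{j_2}\theta}\bigr).
\]
We bound the expected supremum of $|P_N-P|$ over each term.

For $j\ge1$, write $(n,q)=(n_{j-1},q_{j-1})$. Since $n_jq_j\le2nq$, the $j$th link takes at most $e^{20nq}$ values as $\theta$ varies. By Lemma~\ref{lem:growth} and monotonicity of the norms,
\[
\|H_{\pi_j\theta}-H_{\pi_{j-1}\theta}\|_{(q)}\le8L(\Rad_{n_j}+\Rad_n)\le32L\Rad_N\sqrt{N/n}.
\]
Lemma~\ref{lem:max} bounds its contribution by $CL\Rad_N\min\{\sqrt{N/n},\sqrt q\}$. This is at most $CL\Rad_N\sqrt{1+D}$ for $j\le j_1$, and at most $CL\Rad_N$ for $j>j_1$.

The link $j=0$ is bounded pointwise by $L\beta\le4L\Rad_N\sqrt N$. Lemma~\ref{lem:max} with $n=1$ bounds its contribution by $CL\Rad_N\sqrt{1+D}$.

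The remainder is $2L$-Lipschitz and bounded by $2L\beta$. Its $\|\cdot\|_{(q_*)}$ norm is at most $8L\Rad_N$. By Lemma~\ref{lem:path}, it is bounded uniformly in $\theta$ by a function with mean at most
\[
16L\Rad_N+\frac{2L}{\sqrt N}+\frac{4L\beta}{N}\le32L\Rad_N+\frac{2L}{\sqrt N}.
\]
Its contribution is at most twice this amount. Adding these bounds to \eqref{eq:base} proves \eqref{eq:mean}.

\paragraph{Uniformity over decisions.}
For fixed $\omega$, the supremum in \eqref{eq:mean} is $L\sqrt{2/N}$-Lipschitz in the Cameron--Martin norm of the whole batch. By Gaussian concentration \citep{ledoux}, it exceeds its mean by more than $2L\sqrt{\log(1/\delta')/N}$ with probability at most $\delta'$. Take $\delta'=\delta/N_\W(\varepsilon)$ and apply a union bound over an $\varepsilon$-cover of $\W$. By (A2), passing to all decisions costs $2L_\omega\varepsilon$. This proves \eqref{eq:hp}.

Taking suprema over $\theta$ gives $|\hat U_N-U|\le\Delta$. Finally, for every $\omega\in\W$,
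\[
U(\hat\omega)\le\hat U_N(\hat\omega)+\Delta\le\hat U_N(\omega)+\Delta\le U(\omega)+2\Delta .
\]
The proof of Theorem~\ref{thm:main} is complete.\qed

\section{Formal Lower Bound and Proof}
\label{app:lower}

\begin{theorem}[Both factors are necessary]
\label{thm:lower}
Let $k,l\ge1$ be integers, $m=2^k$, $n=2^l$, and $N\ge mn$. There are a discrete-time sampler with $T=1$ and $d=k+l+n$, a norm ball $\Theta_\rho$, and a loss that does not depend on the decision, such that $K\le1$, $L_y\le6$, and $\Rad_N\le k^{-1}\sqrt{m/N}$. For every constant noise level $0\le\sigma\le1/(16k\sqrt n)$, they satisfy
\[
U=0,\qquad\E\hat U_N\ge\frac{c}{kl}\sqrt{\frac{mn}{N}}.
\]
At $\sigma=1/(16k\sqrt n)$, the leakage is at most $256n$.
\end{theorem}

At that noise level, Theorem~\ref{thm:main} gives the upper bound $Ck^{-1}\sqrt{mn/N}\log(2N)$. The two bounds differ by at most $C\log^2(2N)$. With $k=1$ and $\sigma=0$, the scalar complexity is at most $\sqrt{2/N}$, while the error is at least $c\sqrt{d/N}/\log d$.

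The construction encodes sign patterns by well-separated vectors and decodes them with a Lipschitz function, as in \citet{daniely} and \citet{magen}.

\begin{proof}
For $x\in\R^j$, let $o(x)$ be its orthant and put $\chi_j(x)=\min\{1/j,|x_1|,\dots,|x_j|\}$. This function is $1$-Lipschitz and vanishes on the boundaries of the orthants. For a standard Gaussian $x$,
\[
\Pr(\chi_j(x)=1/j)\ge(1-0.8/j)^j\ge1/5 .
\]

\emph{The sampler.} Write a position as $(x,x',w)\in\R^k\times\R^l\times\R^n$. Start from $X_0=(x,x',0)$ with $x$ and $x'$ independent standard Gaussians. A parameter $\theta=(\theta_o)_o$ assigns a vector in $\R^n$ to each of the $m$ orthants of $\R^k$. Take $\hat\theta=0$, the ball $\max_o\|\theta_o\|\le1$, and
\[
b_\theta(x,x',w)=\bigl(0,\,0,\,\chi_k(x)\theta_{o(x)}\bigr).
\]
This drift is $1$-Lipschitz and bounded by $1/k$, so Proposition~\ref{prop:leak} gives the leakage bound. For tests with first input blocks $x_i$ and directions $v_i$, Cauchy--Schwarz and orthogonality of martingale differences give
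\[
\E\sum_o\Bigl\|\sum_{i:\,o(x_i)=o}\tau_i\chi_k(x_i)v_i\Bigr\|\le\frac{\sqrt{mN}}{k}.
\]
This proves the bound on $\Rad_N$.

\emph{The loss.} Let $s$ range over the $2^{n/2}$ sign functions on the orthants of $\R^l$ that satisfy $s(-o)=-s(o)$. Each function $g_s(x')=s(o(x'))\chi_l(x')$ is odd, $1$-Lipschitz, and bounded by one. By a volume argument, the unit ball of $\R^n$ contains points $e_s$ at mutual distance at least $1/2$. Reading $(x,x')$ from $X_0$ and $w$ from $X_1$, define
\[
h=\chi_k(x)\sum_s\bigl(1-4\|kw-e_s\|\bigr)_+\,g_s(x').
\]
At most one summand is nonzero at any point. The Lipschitz constants in $x$, $x'$, and $w$ are at most $1$, $1$, and $4$, so $L_y\le6$. The loss is odd in $x'$, which is independent of $(x,w)$. Hence $J_\theta=0$ for every $\theta$.

\emph{The adversary.} In each scenario, $w=\chi_k(x)\theta_{o(x)}+\sigma\zeta$ for an independent standard Gaussian $\zeta\in\R^n$. Call a scenario good if $\chi_k(x)=1/k$, $\chi_l(x')=1/l$, and $\|\zeta\|\le2\sqrt n$. This has probability at least $3/100$. If $\theta_o=e_{s_o}$ for every $o$, a good scenario has loss
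\[
\frac{1-4k\sigma\|\zeta\|}{kl}\,s_{o(x)}(o(x')),
\qquad\text{where }\ \tfrac12\le1-4k\sigma\|\zeta\|\le1 .
\]

Sort the good scenarios into $mn/2$ cells according to $o(x)$ and the pair $\{o(x'),-o(x')\}$. The adversary controls one sign for each cell. It chooses these signs so that every cell has nonnegative total loss, using only the good scenarios. Given the cell memberships and the values of $\|\zeta\|$, the orientations of $x'$ within the pairs are independent and uniform. By Khintchine's inequality, a cell with $B$ scenarios contributes at least $c\sqrt B/(kl)$ in conditional expectation.

Each count $B$ is binomial with mean at least $cN/(mn)\ge c$. H\"older's inequality gives
\[
\E\sqrt B\ge\frac{(\E B)^{3/2}}{(\E B^2)^{1/2}}\ge c\sqrt{\frac{N}{mn}} .
\]
Goodness is invariant under $x'\mapsto-x'$, so the remaining scenarios contribute zero in expectation. Summing over the cells and dividing by $N$ proves the lower bound.
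\end{proof}

\end{document}
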